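\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\mathbf{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\dive}{div}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[A short proof of quantitative clustering]{A Short Proof of Quantitative Clustering in Mean-Field Transformer Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Lin, Polyanskiy and Rigollet proved that a mean-field transformer model drives a square-integrable density with nonzero mean to a point mass at an exponential rate, provided that the attention kernel is close enough to a constant. We give a short elementary proof, which differentiates only the mean and the distance between two tokens. It yields explicit dimension-free constants under a weaker smallness condition, and it also covers time-dependent kernels and $L^p$ densities.
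\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A transformer~\cite{V17} processes a sequence of tokens by passing it through many layers of self-attention. In the model of~\cite{GLPR25}, depth plays the role of time and the tokens are interacting particles on the unit sphere $\Sph$, $d\ge2$. Their distribution $\mu_t$ obeys the \emph{mean-field attention dynamics}
\begin{equation}\label{eq:attention}
\partial_t\mu_t+\dive\Big(\mu_t\int \proj_x[y]\,e^{\beta\langle x,y\rangle}\diff\mu_t(y)\Big)=0,
\qquad \proj_x[y]\coloneqq y-\langle x,y\rangle x,
\end{equation}
where $\dive$ is the divergence on the sphere. At $\beta=0$ this is the Kuramoto model of identical oscillators on $\Sph$. Clustering is measured by the mean and its Euclidean length, the \emph{order parameter}:
\[
M_t\coloneqq\int y\diff\mu_t(y),\qquad R_t\coloneqq|M_t|.
\]
The variance of $\mu_t$ equals $1-R_t^2$, so $R_t=1$ exactly when $\mu_t$ is a point mass.

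Chen, Lin, Polyanskiy and Rigollet~\cite{CLPR25} proved that if $\mu_0$ has an $L^2$ density, $R_0>0$, and $\beta$ is small in terms of $R_0$, then $\mu_t$ converges exponentially fast to a point mass. Their theorem also covers kernels for which the dynamics need not be a gradient flow. Its proof combines an entropy production inequality on a spherical cap, an approximate monotonicity of $R_t$, and an $L^2$ decay estimate near the point opposite to the mean. These are assembled over a partition of time into intervals of fast and slow growth of $R_t$.

In this paper we deduce the theorem, in its general form, from two observations. The first is that $R_t$ is \emph{exactly} monotone under the hypotheses of the theorem. The second is that the flow map $X_t$ satisfies
\[
|X_t(x)-b_t|\,|x-a_t|\le 8\exp\Big(3\eps t-\int_0^tR_s^2\diff s\Big)\qquad\text{for all }x\in\Sph,
\]
for suitable points $a_t,b_t$, where $\eps$ measures the distance from the kernel to the constant $1$. Thus all tokens that start outside one exponentially small ball end up in another. The regularity of $\mu_0$ is needed only to say that a small ball has small mass. No second variation, moving cap, partition of time or decay estimate for the density enters the argument.

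Section~\ref{sec:attention} states the result for~\eqref{eq:attention} and discusses earlier work. Section~\ref{sec:general} derives the general theorem from the two observations, which are proved in Sections~\ref{sec:monotone} and~\ref{sec:collapse}. This completes the proof. Section~\ref{sec:refine} contains two optional refinements, one of which gives the optimal order of the smallness condition.

\section{Clustering for the attention kernel}\label{sec:attention}

Densities and $L^p$ norms refer to the uniform probability measure $\sigma$ on $\Sph$.\footnote{The area of $\Sph$ is less than $36$ for every $d$. Hence our $\|f_0\|_{L^2}$ is at most six times the corresponding norm for the unnormalized surface measure, and the constants are dimension-free under either convention.} The Wasserstein distance $W_2$ is taken for the geodesic metric, so our bounds also hold for the Euclidean one.

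\begin{theorem}\label{thm:attention}
Let $\mu_t$ solve~\eqref{eq:attention}, where $\mu_0$ has a density $f_0\in L^2$ and $R_0>0$. Then every $\mu_t$ has a density in $L^2$. If $|\beta|\le R_0^2/20$, there is $x_\infty\in\Sph$ such that, for all $t\ge0$,
\[
W_2(\mu_t,\delta_{x_\infty})\le16\,e^{-(t-T_0)/8},
\qquad T_0\coloneqq\frac{12}{R_0^2}\log\big(100\|f_0\|_{L^2}\big).
\]
\end{theorem}

This contains \cite[Theorem~2.5]{CLPR25}, where the rate is $1/100$. It will follow from Theorem~\ref{thm:main}.

For $\beta=0$, convergence without a rate was proved in~\cite{BCM15} on the circle and in~\cite{FL19} in every dimension. Quantitative estimates on the circle were developed in~\cite{HKMP20,MP23}, and~\cite{CLPR25} extends their method. More recently, Chen, Lin and Parmaksiz \cite[Section~3]{CLP26} treated $L^p$ densities for $\beta=0$, with better asymptotic rates than ours. They track the density on moving caps, after a waiting time supplied by the qualitative theorem of~\cite{FL19}. For $\beta\neq0$, the proof in~\cite{CLPR25} is the only earlier one we know.

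Our argument borrows several known ideas. For $\beta=0$ the flow consists of M\"obius transformations \cite{WS94,MMS09,LMS21}. The corresponding identity for the distance between two trajectories is \cite[eq.~(15)]{FL19}, where it shows that only one trajectory fails to join the cluster. A perturbed form of that identity appears in the proof of \cite[Lemma~7.3]{CLPR25}, and we split the velocity into a Kuramoto part and a remainder as in \cite[Section~5]{CLPR25}. Finally, degenerating M\"obius and quasi-M\"obius maps are known to collapse the complement of a point; this is the convergence property of Gehring and Martin~\cite{GM87}, see also~\cite{BK02}. Our second observation is a quantitative version of it, in which the distortion may grow exponentially in time. We prove everything we need from these sources.

The admissible range of $\beta$ has to shrink with $R_0$. The following variant of \cite[Example~2.7]{CLPR25} shows that it must do so at least linearly.

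\begin{example}[Two persistent clusters]\label{ex:two}
Let $d=2$ and $\beta>0$, and choose $m$ with $0<2m-1<\tanh\beta$. On $\R/2\pi\mathbb Z$, let $\mu_0$ spread mass $m$ uniformly over $[-\xi,\xi]$ and mass $1-m$ uniformly over $[\pi-\xi,\pi+\xi]$. The angular velocity is $g*\mu_t$, where $g(\theta)=-e^{\beta\cos\theta}\sin\theta$. It vanishes at $0$ and $\pi$, because $\mu_t$ remains even. As long as the two masses stay within $2\xi$ of these points, $g'*\mu_t$ equals
\[
-me^{\beta}+(1-m)e^{-\beta}+O(\xi)\qquad\text{and}\qquad me^{-\beta}-(1-m)e^{\beta}+O(\xi)
\]
on the respective arcs of radius $2\xi$. Both expressions are negative for small $\xi$. Each token then moves toward the center of its arc, so the two masses stay apart forever. On the other hand, $R_0\to2m-1$ as $\xi\to0$.
\end{example}

\section{Clustering for general kernels}\label{sec:general}

\subsection{Setting and statement}

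Let $k_t(x,y)$ be continuous in $(t,x,y)$, and suppose that
\begin{equation}\label{eq:eps}
\eps\coloneqq2\sup_{t,x,y}|k_t(x,y)-1|+\sup_{t,y,\,x\ne x'}\frac{|k_t(x,y)-k_t(x',y)|}{|x-x'|}
\end{equation}
is finite. Let $(\mu_t)_{t\ge0}$ be a weakly continuous curve of probability measures solving
\begin{equation}\label{eq:general}
\partial_t\mu_t+\dive(\mu_t\cY_t)=0,\qquad
\cY_t(x)\coloneqq\int\proj_x[y]\,k_t(x,y)\diff\mu_t(y).
\end{equation}
The tangent field $\cY_t(x)$ is continuous, and Lipschitz in $x$ uniformly in $t$. For such a field, the equation $\partial_tX_t=\cY_t\circ X_t$, $X_0=\mathrm{id}$, defines bi-Lipschitz homeomorphisms $X_t$ of $\Sph$, and $\mu_t=(X_t)_\#\mu_0$ \cite[Section~8.1]{AGS05}. This method of characteristics is the only outside result that our proof uses.

We assume that, for some $K\ge1$ and $\gamma\in(0,1]$,
\begin{equation}\label{eq:ball}
\mu_0\{x:|x-a|\le r\}\le Kr^\gamma\qquad\text{for all }a\in\Sph,\ r>0.
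\end{equation}
A density $f_0\in L^p$, $1<p<\infty$, satisfies~\eqref{eq:ball} with $K=\|f_0\|_{L^p}$ and $\gamma=1-1/p$. Indeed, for $r<1$ the set in~\eqref{eq:ball} is a cap of angle $\theta<\pi/2$ with $\sin\theta\le r$. The substitution $\sin u=\sin\theta\sin v$, for which $\diff u\le\sin\theta\diff v$, gives $\int_0^\theta\sin^{d-2}u\diff u\le r^{d-1}\int_0^{\pi/2}\sin^{d-2}v\diff v$. So the cap has $\sigma$-measure at most $r^{d-1}$, and by H\"older's inequality
\begin{equation}\label{eq:holder}
\mu_0\{x:|x-a|\le r\}\le\|f_0\|_{L^p}\min(1,r)^{(d-1)(1-1/p)}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\mu_t$ solve~\eqref{eq:general}, where $\mu_0$ satisfies~\eqref{eq:ball} and $R_0>0$. If $\eps\le R_0^2/6$, there is $x_\infty\in\Sph$ such that, for all $t\ge0$,
\[
W_2(\mu_t,\delta_{x_\infty})\le\frac8\gamma\,e^{-\gamma(t-T_0)/4},
\qquad T_0\coloneqq\frac{6\log(100K)}{\gamma R_0^2}.
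\]
\end{theorem}

The general theorem of Chen, Lin, Polyanskiy and Rigollet \cite[Theorem~3.4]{CLPR25} concerns $f_0\in L^2$ and $k_t(x,y)=\phi'(\langle Ax,y\rangle)$, with $A$ symmetric. It asserts that $W_2(\mu_t,\delta_{x_\infty})\le C_0e^{-c_0t}$ for $t\ge T_0$ whenever
\[
\eps_\phi\coloneqq(\|A\|_2+2)\,\|\phi'-1\|_{C^1([-\|A\|_2,\|A\|_2])}\le c_uR_0^6 .
\]
Here $c_0,c_u$ are universal, and $C_0,T_0$ depend on $R_0$ and $\|f_0\|_{L^2}$. For this kernel, $\eps\le2\|\phi'-1\|_\infty+\|A\|_2\|\phi''\|_\infty\le\eps_\phi$. Since $R_0^6\le R_0^2$, Theorem~\ref{thm:main} with $\gamma=1/2$ gives their statement with
\[
c_u=\frac16,\qquad c_0=\frac18,\qquad T_0=\frac{12}{R_0^2}\log\big(100\|f_0\|_{L^2}\big),\qquad C_0=16e^{T_0/8}.
\]

\begin{remark}
The kernel need not be symmetric, and it may depend on the solution. For instance, the softmax kernel $e^{\langle A_tx,y\rangle}/\int e^{\langle A_tx,z\rangle}\diff\mu_t(z)$, with $A_t$ continuous and $\|A_t\|_2\le\kappa$, has $\eps\le6\kappa e^{2\kappa}$. The extension to $L^p$ densities was predicted in \cite[Section~2]{CLPR25}.
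\end{remark}

\subsection{Main tools}

Both tools hold for an arbitrary initial probability measure. When $R_t>0$, put
\[
U_t\coloneqq\frac{M_t}{R_t},\qquad J_t\coloneqq\int\big(1-\langle x,U_t\rangle^2\big)\diff\mu_t(x)\ge0 .
\]

\begin{theorem}\label{thm:monotone}
Whenever $R_t>0$, we have $\dot R_t\ge(R_t-\eps)J_t$. In particular, if $R_0>\eps$, then $R_t$ is nondecreasing on $[0,\infty)$.
\end{theorem}

Simulations in \cite[Section~6]{CLPR25} show that $R_t$ can decrease. By Theorem~\ref{thm:monotone}, this is possible only while $R_t<\eps$.

\begin{theorem}\label{thm:collapse}
Fix $t\ge0$ and let $\Lambda_t\coloneqq\max_{z\in\Sph}\int_0^t\langle M_s,X_s(z)\rangle\diff s$. Then $\Lambda_t\ge\int_0^tR_s^2\diff s$, and there are $a_t,b_t\in\Sph$ such that
\[
|X_t(x)-b_t|\,|x-a_t|\le\eta_t\coloneqq8e^{3\eps t-\Lambda_t}\qquad\text{for all }x\in\Sph .
\]
\end{theorem}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:attention}}

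\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the variance is integrable in time.} By Theorem~\ref{thm:collapse}, for $r>0$,
\begin{equation}\label{eq:tail}
\mu_t\{y:|y-b_t|>r\}\le\mu_0\{x:|x-a_t|\le\eta_t/r\}.
\end{equation}
The variance of $\mu_t$ is at most its second moment about $b_t$, so~\eqref{eq:ball} gives
\begin{equation}\label{eq:variance}
1-R_t^2\le D_t\coloneqq\int|y-b_t|^2\diff\mu_t(y)\le\int_0^22r\,K\Big(\frac{\eta_t}{r}\Big)^{\gamma}\diff r\le4K\eta_t^\gamma .
\end{equation}
By Theorem~\ref{thm:monotone}, $\Lambda_t\ge R_0^2t$. As $3\eps\le R_0^2/2$, we get $1-R_t^2\le32Ke^{-\gamma R_0^2t/2}$. Now $\int_0^\infty\min(1,Ce^{-ct})\diff t=c^{-1}\log(eC)$ for $C\ge1$, and $32e<100$. Therefore
\begin{equation}\label{eq:integrable}
\int_0^\infty(1-R_t^2)\diff t\le\frac{T_0}3 .
\end{equation}

\emph{Step 2: the rate does not depend on $R_0$.} By~\eqref{eq:integrable}, $\Lambda_t\ge\int_0^tR_s^2\diff s\ge t-T_0/3$. We insert this in~\eqref{eq:variance} and use $\eps\le1/6$ and $32K\le e^{\gamma T_0/6}$ to obtain
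\begin{equation}\label{eq:decay}
\eta_t\le8e^{T_0/3-t/2},\qquad 1-R_t^2\le D_t\le e^{-\gamma(t-T_0)/2}.
\end{equation}

\emph{Step 3: the cluster converges.} Since $|\proj_x[y]|=|\proj_x[y-x]|\le|x-y|$ and $k_t^2\le2$,
\[
\int|\cY_t|^2\diff\mu_t\le2\iint|x-y|^2\diff\mu_t(x)\diff\mu_t(y)=4(1-R_t^2).
\]
Let $\ell_t(x)\coloneqq\int_t^\infty|\cY_s(X_s(x))|\diff s$ be the length of the trajectory of $x$ after time $t$. Minkowski's inequality and~\eqref{eq:decay} yield
\[
\|\ell_t\|_{L^2(\mu_0)}\le\int_t^\infty2e^{-\gamma(s-T_0)/4}\diff s=\frac8\gamma\,e^{-\gamma(t-T_0)/4}.
\]
Hence $\mu_0$-almost every trajectory has a limit $X_\infty(x)$. By dominated convergence, the variance of $X_\infty$ under $\mu_0$ is $\lim_{t\to\infty}(1-R_t^2)=0$, so $X_\infty$ equals a constant $x_\infty$ almost everywhere. The geodesic distance from $X_t(x)$ to $x_\infty$ is then at most $\ell_t(x)$, and $W_2(\mu_t,\delta_{x_\infty})\le\|\ell_t\|_{L^2(\mu_0)}$.
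\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attention}]
Since $X_t^{-1}$ is Lipschitz, $(X_t)_\#\sigma$ has a bounded density $g_t$. So $\mu_t$ has the density $f_t=g_t\cdot(f_0\circ X_t^{-1})$, and $\|f_t\|_{L^2}^2\le\|g_t\|_{L^\infty}\|f_0\|_{L^2}^2$. For the kernel $e^{\beta\langle x,y\rangle}$ we have $\eps\le3|\beta|e^{|\beta|}$, which is at most $R_0^2/6$ when $|\beta|\le R_0^2/20$. Apply Theorem~\ref{thm:main} with $K=\|f_0\|_{L^2}$ and $\gamma=1/2$.
\end{proof}

We close the section with the two refinements. Neither is used above.

\begin{theorem}\label{thm:refine}
Let $\mu_t$ solve~\eqref{eq:general}, with $R_0>0$.
\begin{enumerate}
\item[(i)] If~\eqref{eq:ball} holds and $\eps\le R_0/12$, then the conclusion of Theorem~\ref{thm:main} holds with $T_0$ replaced by
\[
T_1\coloneqq\frac{12\log(100K)}{\gamma R_0}+\frac{2304}{R_0^2}.
\]
\item[(ii)] If $\mu_0$ has a density $f_0\in L^2$, $\eps\le R_0^2/6$, and $T_0$ is as in Theorem~\ref{thm:attention}, then for $t\ge T_0+40$,
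\[
\mu_t\big\{y:\langle y,U_t\rangle<\cos\tfrac{\pi}{100}\big\}\le\|f_0\|_{L^2}\,e^{-\frac{d-1}4(t-T_0-10)}.
\]
\end{enumerate}
\end{theorem}

For~\eqref{eq:attention}, part~(i) applies whenever $|\beta|\le R_0/40$. By Example~\ref{ex:two}, this order in $R_0$ cannot be improved. Part~(ii) recovers the cap estimates of \cite[Theorems~3.6 and~3.8]{CLPR25}, with a faster rate and a waiting time that does not involve $d$.

\section{Monotonicity of the order parameter: Proof of Theorem~\ref{thm:monotone}}\label{sec:monotone}

Separate the Kuramoto part of the velocity by writing
\begin{equation}\label{eq:split}
\cY_t(x)=\proj_x[M_t]+E_t(x),\qquad E_t(x)\coloneqq\int\proj_x[y]\,\big(k_t(x,y)-1\big)\diff\mu_t(y).
\end{equation}
The Kuramoto part increases $R_t$ slowly when the mass is near $\pm U_t$. In that situation, however, the vectors $\proj_x[y]$ that make up $E_t$ are small too.

Let $h(x)\coloneqq(1-\langle x,U_t\rangle^2)^{1/2}=|\proj_x[U_t]|=|\proj_{U_t}[x]|$, so that $J_t=\int h^2\diff\mu_t$. Applying $\proj_x$ to $y=\langle y,U_t\rangle U_t+\proj_{U_t}[y]$ gives $|\proj_x[y]|\le h(x)+h(y)$. Therefore
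\[
|\langle U_t,\proj_x[y]\rangle|=|\langle\proj_x[U_t],\proj_x[y]\rangle|\le h(x)\big(h(x)+h(y)\big).
\]
We also have $\dot M_t=\int\cY_t\diff\mu_t$, $\langle U_t,\proj_x[M_t]\rangle=R_th(x)^2$ and $|k_t-1|\le\eps/2$. Hence
\begin{align*}
\dot R_t=\langle U_t,\dot M_t\rangle
&\ge R_tJ_t-\frac\eps2\iint h(x)\big(h(x)+h(y)\big)\diff\mu_t(x)\diff\mu_t(y)\\
&\ge(R_t-\eps)J_t,
\end{align*}
where the last step uses $(\int h\diff\mu_t)^2\le J_t$. If $R_0>\eps$, then $R_t$ is nondecreasing up to the first time at which it equals $\eps$, so there is no such time. \qed

\section{Almost M\"obius flow: Proof of Theorem~\ref{thm:collapse}}\label{sec:collapse}

For unit vectors, $|\proj_x[y]|\le1$ and $|\proj_x[y]-\proj_{x'}[y]|\le2|x-x'|$. By~\eqref{eq:eps}, the remainder in~\eqref{eq:split} therefore satisfies $|E_s(x)-E_s(x')|\le\eps|x-x'|$. Next, unit vectors $u,v$ satisfy $\langle u-v,u\rangle=-\langle u-v,v\rangle=\frac12|u-v|^2$, so
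\[
\langle u-v,\proj_u[M_s]-\proj_v[M_s]\rangle=-\tfrac12\langle M_s,u+v\rangle\,|u-v|^2 .
\]
Taking $u=X_s(x)$ and $v=X_s(y)$ with $x\ne y$, we find
\begin{equation}\label{eq:pair}
\Big|\frac{\mathrm d}{\mathrm ds}\log|X_s(x)-X_s(y)|+\frac12\langle M_s,X_s(x)+X_s(y)\rangle\Big|\le\eps .
\end{equation}
Fix $t$ and put $\lambda(x)\coloneqq\exp\big(-\frac12\int_0^t\langle M_s,X_s(x)\rangle\diff s\big)$. Integrating~\eqref{eq:pair} gives, for all $x,y\in\Sph$,
\begin{equation}\label{eq:distortion}
e^{-\eps t}\lambda(x)\lambda(y)|x-y|\le|X_t(x)-X_t(y)|\le e^{\eps t}\lambda(x)\lambda(y)|x-y|.
\end{equation}

Let the continuous function $\lambda$ attain its maximum at $a$ and its minimum at $z$, and set $b\coloneqq X_t(z)$. Then $\lambda(z)^2=e^{-\Lambda_t}$. The upper bound in~\eqref{eq:distortion} gives
\begin{equation}\label{eq:near}
|X_t(x)-b|\le2e^{\eps t}\lambda(x)\lambda(z)\qquad\text{for all }x.
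\end{equation}
The lower bound, the triangle inequality and~\eqref{eq:near} give
\[
e^{-\eps t}\lambda(x)\lambda(a)|x-a|\le|X_t(x)-b|+|X_t(a)-b|\le4e^{\eps t}\lambda(a)\lambda(z).
\]
Thus $\lambda(x)|x-a|\le4e^{2\eps t}\lambda(z)$. Multiplying~\eqref{eq:near} by $|x-a|$, we conclude that
\[
|X_t(x)-b|\,|x-a|\le8e^{3\eps t}\lambda(z)^2=\eta_t .
\]
Finally, a maximum is at least an average:
\[
\Lambda_t\ge\int_0^t\!\int\langle M_s,X_s(x)\rangle\diff\mu_0(x)\diff s=\int_0^tR_s^2\diff s .
\]
This proves Theorem~\ref{thm:collapse}, and completes the proof of Theorems~\ref{thm:attention} and~\ref{thm:main}. \qed

\section{Two refinements: Proof of Theorem~\ref{thm:refine}}\label{sec:refine}

For part~(i) we need a better lower bound on $\Lambda_t$. We obtain it by following a small cap that carries more than half of the mass. This device comes from \cite{HKMP20,MP23} and \cite[Lemmas~7.3 and~7.4]{CLPR25}.

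\begin{proof}[Proof of \textup{(i)}]
By Theorem~\ref{thm:monotone}, $R_t\ge R_0$ and $\dot R_t\ge R_tJ_t/2$. Let $\tau\coloneqq\inf\{t\ge0:J_t\le R_t^2/64\}$. For $t<\tau$ we have $R_t\le128\dot R_t/R_t^2$, so
\begin{equation}\label{eq:tau}
R_0\tau\le\int_0^\tau R_t\diff t\le\frac{128}{R_0}.
\end{equation}
In particular, $\tau$ is finite. Put $\rho\coloneqq R_\tau$, $u(y)\coloneqq\langle y,U_\tau\rangle$ and $B\coloneqq\{u\ge1-\rho/16\}$. Checking separately on $B$ and on its complement, we see that
\[
2\cdot\mathbf 1_B-1\ge u-\frac{16}\rho(1-u^2).
\]
Hence $m\coloneqq\mu_\tau(B)$ satisfies $2m-1\ge\rho-16J_\tau/\rho\ge3\rho/4$.

For $t\ge\tau$, the set $B_t\coloneqq X_t(X_\tau^{-1}(B))$ has $\mu_t$-mass $m$. Its Euclidean diameter $\Delta_t$ is continuous in $t$, and $\Delta_\tau^2\le\rho/2$ because $|y-U_\tau|^2\le\rho/8$ on $B$. For $x\in B_t$,
\[
\langle M_t,x\rangle\ge m\Big(1-\frac{\Delta_t^2}2\Big)-(1-m)\ge\frac{3\rho}4-\frac{\Delta_t^2}2 .
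\]
As long as $\Delta_t^2\le\rho$, the right-hand side is at least $\rho/4>\eps$, and by~\eqref{eq:pair} no distance between trajectories in $B_t$ increases. By continuity, $\Delta_t^2\le\rho/2$ for all $t\ge\tau$, and therefore $\langle M_t,x\rangle\ge R_0/2$ on $B_t$.

Take $z\in X_\tau^{-1}(B)$. Then $\langle M_s,X_s(z)\rangle$ is at least $-R_s$ before time $\tau$ and at least $R_0/2$ afterwards. By~\eqref{eq:tau}, for all $t\ge0$,
\[
\Lambda_t\ge\frac{R_0t}2-\int_0^\tau\Big(R_s+\frac{R_0}2\Big)\diff s\ge\frac{R_0t}2-\frac{192}{R_0}.
\]
Since $3\eps\le R_0/4$, inequality~\eqref{eq:variance} gives $1-R_t^2\le32Ke^{192\gamma/R_0}e^{-\gamma R_0t/4}$. As in Step~1 of the proof of Theorem~\ref{thm:main}, this yields~\eqref{eq:integrable} with $T_1$ in place of $T_0$. We also have $\eps\le1/6$ and $32K\le e^{\gamma T_1/6}$, so Steps~2 and~3 apply unchanged.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
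Use~\eqref{eq:decay} with $\gamma=1/2$. Since $U_t$ is the point of $\Sph$ closest to $M_t$, for $t\ge T_0+40$ we have
\[
|U_t-b_t|\le2|M_t-b_t|\le2D_t^{1/2}\le2e^{-5}<0.02 .
\]
If $\langle y,U_t\rangle<\cos\frac\pi{100}$, then $|y-U_t|>2\sin\frac\pi{200}>0.03$, and so $|y-b_t|>0.01$. By~\eqref{eq:tail} and~\eqref{eq:holder}, the set of such $y$ has mass at most $\|f_0\|_{L^2}(100\eta_t)^{(d-1)/2}$. Finally, $100\le e^5$ and $8\le e^{T_0/6}$, so~\eqref{eq:decay} gives $100\eta_t\le e^{-(t-T_0-10)/2}$.
\end{proof}

\end{document}
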